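\documentclass[a4paper,12pt,headings=small,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\allowdisplaybreaks

\title{\Large How Many Spikes Does a Biological Neural Network Need to Follow the Gradient?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A dimension-free analysis}

\begin{document}
\maketitle

\begin{abstract}
Whether local plasticity can reproduce gradient descent in a large network is a basic question about biological learning. Christensen and Kallsen showed that a reward-driven rule with $n$ updates per training sample approximates the gradient flow up to an error of order $\sqrt{d/n}$, where $d$ is the number of synapses. We prove that, for the same rule and every $d$, the loss and all equally regular functions of the weights follow the gradient flow up to an error of order $\sqrt{r/N}$. Here $N$ is the total number of updates and $r\le d$ is an effective dimension of the Hessian. This rate is optimal, and the gradient need not be bounded. For a class of deep networks with positive weights, $r=1$ at any width.
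\end{abstract}

\section{Introduction}

An artificial neural network is trained by computing the gradient of a loss function. A synapse in a biological neural network (BNN) has much less information, namely the timing of nearby spikes and a reward signal shared by the whole network. Schmidt-Hieber \cite{SH} derived a zero-order update rule from this picture and showed that its mean is a modified gradient step.

Christensen and Kallsen \cite{CK} passed from the mean to the paths. They let each training sample trigger $n$ small updates. For losses with a bounded and Lipschitz gradient, their Theorem~1 bounds the distance between the parameters and the gradient flow by a multiple of $\sqrt{d/n}$, where $d$ is the number of connections. For this bound to be small, each connection must carry more spikes per sample than there are connections in the entire network. The theorem therefore leaves open what happens in networks of realistic size.

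Several results suggest that $d$ is too pessimistic. Dexheimer and Schmidt-Hieber \cite{DS} study forward gradient descent in the linear model and find that the number of repetitions need not exceed the effective rank of the design. For two-point zero-order methods, optimization guarantees in terms of the Hessian spectrum are given in \cite{Mall,Yue}. The recent paper \cite{Trace} obtains them under a pointwise bound on the trace norm alone. These guarantees concern the risk, the optimality gap or the size of the gradient, and do not identify the path taken on a nonlinear loss. Approximation of zero-order paths by differential equations is studied in \cite{SDE}, and a kernel description is proposed in \cite{Li}. For linear networks and quadratic losses, \cite{Zuege,Hoy} show that perturbation methods descend in the relevant directions and diffuse in the others. The rule of \cite{SH} has an additional difficulty. It is of the residual-feedback type \cite{Zhang}, so the noise of one update enters the next reward.

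In this paper we show that the rule follows the gradient flow even if $d$ is arbitrarily large compared with the number of updates. As in work on summary statistics of stochastic gradient descent (SGD) \cite{BGJ}, we observe the network through functions of its weights. Section~\ref{sec:model} recalls the model. Theorem~\ref{thm:main} in Section~\ref{sec:main} replaces $d$ by an effective dimension $r$, and $n$ by the total number $N$ of updates. It allows unbounded gradients and gives Gaussian tail bounds. It requires no convexity, no third derivatives and no fixed low-dimensional subspace. Theorem~\ref{thm:sharp} shows that the rate $\sqrt{r/N}$ is optimal and that the Euclidean distance used in \cite{CK} admits no such improvement.

\section{The model with repeated updates}\label{sec:model}

The network is a directed acyclic graph with $d$ edges. Edge $\nu$ has weight $w_\nu=e^{\theta_\nu}$. There are $K$ training samples $(\mathbf X_k,Y_k)$, which we regard as fixed. Each is used for $n$ consecutive updates, so there are $N=Kn$ updates in total. We write $L_\ell=L(\cdot,\mathbf X_k,Y_k)$ for the loss at a step $\ell$ with $(k-1)n<\ell\le kn$. We call the first step of each sample an \emph{opening step}.

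Fix $\alpha,A>0$ and $\theta_0\in\R^d$, and put $a=A/\sqrt N$. The spike times $U_\ell,U'_\ell$ are independent and uniform on $[-a,a]^d$. With $\xi(v)=e^{-v}-e^v$ applied to each coordinate, the update rule \cite[(3.1)]{CK} reads
\begin{equation}\label{eq:rule}
\theta_\ell=\theta_{\ell-1}+\alpha R_\ell\,\xi(U_\ell),\qquad
R_\ell=L_\ell(\theta_{\ell-1}+U_\ell)-L_\ell(\theta_{\ell-2}+U_{\ell-1}).
\end{equation}
At an opening step, the point $\theta_{\ell-2}+U_{\ell-1}$ is replaced by $\theta_{\ell-1}+U'_\ell$, a first trial on the new sample. We compare $Z^N_t=\theta_{\lfloor tN\rfloor}$, $t\in[0,1]$, with the gradient flow
\begin{equation}\label{eq:flow}
\dot Z_t=-\kappa\nabla L_{\lceil tN\rceil}(Z_t),\qquad Z_0=\theta_0,\qquad \kappa=\tfrac23\alpha A^2 .
\end{equation}
This flow performs one continuous gradient step of length $\kappa/K$ per sample. Steps of length $\kappa$ are obtained by replacing $A$ with $A\sqrt K$.

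For $K=1$ and a bounded, Lipschitz gradient, \cite[Theorem 1]{CK} states that
\begin{equation}\label{eq:CK}
\E\sup_{t\le1}\|Z^N_t-Z_t\|^2\le c\,d/N .
\end{equation}
We make two remarks on how to read this result. First, \cite[(3.3)]{CK} prints $a=An^{-1/3}$, whereas the proof and the limit equation use $An^{-1/2}$, as we do. Second, the constant also depends on the gradient bound, and the recursion \cite[(3.8)]{CK} is a contraction when $n$ exceeds a multiple of $d$. Some restriction of this kind is needed. For $N=n=2$, $\theta_0=0$ and $L=\sqrt{1+\|\cdot\|^2}$, the central limit theorem and the law of large numbers show that $R_1$, $R_2$ and $\|\theta_2\|$ have orders $1$, $\sqrt d$ and $d$ as $d\to\infty$, while $Z\equiv0$.

\section{Fewer updates than connections}\label{sec:main}

For $\lambda>0$ and $r\ge1$, let $\CC(\lambda,r)$ be the set of functions $f:\R^d\to\R$ with $\lambda$-Lipschitz gradient whose second derivatives satisfy
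\begin{equation}\label{eq:class}
\sum_\nu|\partial_{\nu\nu}f|\le\lambda r,\qquad
\sum_{\nu,\mu}(\partial_{\nu\mu}f)^2\le\lambda^2r
\qquad\text{almost everywhere.}
\end{equation}
For $r=d$, condition \eqref{eq:class} is automatic. It also holds whenever the Hessian has trace norm at most $\lambda r$. The class is preserved by convolution with compactly supported probability densities, because the constraints are convex.

Fix $\lambda,G>0$ and $1\le r\le d$. We call $f$ \emph{admissible} if $f\in\CC(\lambda,r)$ and $\|\nabla f(\theta_0)\|\le G$. Our standing assumption is that
\begin{equation}\label{eq:ass}
\text{$L_1,\dots,L_N$ are admissible.}
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}. There is a constant $c$, depending only on $\alpha,A,\lambda,G$, such that the following holds whenever $x\ge0$ and $N\ge c(r+x)$.
\begin{enumerate}
\item[(i)] For every admissible $f$, with probability at least $1-e^{-x}$,
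\[\sup_{t\le1}|f(Z^N_t)-f(Z_t)|\le c\sqrt{\frac{r+x}{N}}.\]
\item[(ii)] With probability at least $1-e^{-x}$, we have $\sup_{t\le1}\|Z^N_t-Z_t\|\le c\sqrt{(d+x)/N}$.
\item[(iii)] If $\sup_{\ell,z}\|\nabla L_\ell(z)\|\le G$ and $N\ge cd$, then \eqref{eq:CK} holds.
\end{enumerate}
\end{theorem}

Part (iii) with $K=1$ is the theorem of Christensen and Kallsen. Parts (i) and (ii) impose no upper bound on $d$, and both rates are sharp.

\begin{theorem}\label{thm:sharp}
Fix $\alpha,A,\lambda,G$.
\begin{enumerate}
\item[(i)] There is a constant $c$ with the following property. For every integer $r$ with $c\le r\le\min(d,N/c)$, there are a convex admissible loss $L_1=\dots=L_N$ and a linear admissible $f$ such that
\[\PP\Bigl(\sup_{t\le1}|f(Z^N_t)-f(Z_t)|\ge c^{-1}\sqrt{r/N}\Bigr)\ge\tfrac12 .\]
\item[(ii)] Along any sequence of models satisfying \eqref{eq:ass} with $r/N\to0$ and $r/d\to0$,
\[\frac Nd\,\|Z^N_1-Z_1\|^2-2\int_0^1\|\dot Z_t\|^2dt\longrightarrow0\quad\text{in probability.}\]
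\end{enumerate}
\end{theorem}

Thus, as $N\to\infty$, the error in Theorem~\ref{thm:main}(i) vanishes uniformly over the class if and only if $r/N\to0$. In the range $r\ll N\ll d$ the parameter vector ends far from the flow, unless the flow barely moves. Nevertheless, the network learns the same values of every admissible function, for example its average training loss.

The constant in Theorem~\ref{thm:main} does not depend on how $N$ is split into $K$ and $n$. For large $K$, the flow at times $k/K$ is within $O(1/K)$ of its Euler scheme, which is ordinary SGD with step size $\kappa/K$. The rule then reproduces SGD even for $n=1$, that is, with two trials per sample. Like the result of \cite{CK}, ours concerns a bounded training time $\kappa$.

We give two examples with $r=1$. The first is the least squares loss $\frac12(Y-\mathbf X\cdot\theta)^2$ with $\|\mathbf X\|\le1$, whose gradient is unbounded. The second is a deep network with divisive normalization \cite{CH}. Its input neurons have positive rates determined by $\mathbf X$. Every other neuron $j$ has rate
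\[y_j=\frac{E_j^m}{1+E_j^m+H_j^m},\]
where $m>0$ is fixed and $E_j>0$, $H_j\ge0$ are the sums of $w_{ij}y_i$ over its excitatory and inhibitory inputs. Put $[g]_1=\sup\sum_\nu|\partial_\nu g|$ and $[g]_2=\sup\sum_{\nu,\mu}|\partial_{\nu\mu}g|$. For $g=\log\sum_ie^{g_i}$ with any number of terms, differentiation gives
\[[g]_1\le\max_i[g_i]_1,\qquad [g]_2\le\max_i[g_i]_2+2\max_i[g_i]_1^2 .\]
Apply this to $\log E_j$, to $\log H_j$ if there are inhibitory inputs, and to $\log(1+E_j^m+H_j^m)$. By induction, $[\log y_j]_1$ and $[\log y_j]_2$ are bounded in terms of $m$ and the depth alone. Since $0<y_j<1$, the same holds for $y_j$ and for the loss $(y_j-Y)^2$ with $Y\in[0,1]$. Moreover, $[g]_2\le\lambda$ implies $g\in\CC(\lambda,1)$. So Theorem~\ref{thm:main} applies with $r=1$ and constants independent of the width. By a union bound, all parameters $\theta_\nu$ and all rates at a given test input simultaneously follow the flow as soon as $N\gg\log d$.

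We turn to the proofs. They rely on Lemmas~\ref{l:env}--\ref{l:sum} at the end of this section and on two known facts about a uniform vector $V$ on $[-a,a]^d$, $a\le1$. Let $g$ be continuously differentiable. The first fact is the integration by parts formula behind \cite[Theorem 1]{SH},
\begin{equation}\label{eq:ibp}
\E\bigl[\xi(V_\nu)g(V)\bigr]=-\E\bigl[T_\nu\,\partial_\nu g(V)\bigr],\qquad T_\nu=\int_{-a}^{V_\nu}\xi(v)\,dv .
\end{equation}
Here $T_\nu=2(\cosh a-\cosh V_\nu)$, so that
\begin{equation}\label{eq:T}
0\le T_\nu\le2a^2,\qquad T_\nu|\xi'(V_\nu)|\le4a^2,
\end{equation}
and $0\le\E T_\nu-\frac23a^2\le a^4$. Both \eqref{eq:ibp} and \eqref{eq:T} also hold if $\xi(v)$ is replaced by $-v$. The second fact is
\begin{equation}\label{eq:poinc}
\|g(V)-\E g(V)\|_q\le2a\sqrt q\,\|\nabla g(V)\|_q,\qquad q\ge1,
\end{equation}
where $\|\cdot\|_q$ is the $L^q$ norm of the absolute value or Euclidean length. Indeed, Pisier's inequality \cite[Theorem 2.2]{Pis} states that $\|F(X)-\E F(X)\|_q\le\frac\pi2\|\nabla F(X)\cdot X'\|_q$ for Lipschitz $F$ and independent standard normal vectors $X,X'$. It implies \eqref{eq:poinc} because $V$ is the image of $X$ under a map with Lipschitz constant $2a/\sqrt{2\pi}$. Finally, we denote Taylor remainders by
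\[\Gamma_g(z,h)=g(z+h)-g(z)-\nabla g(z)\cdot h .\]

\begin{proof}[Proof of Theorem \ref{thm:main}]
We write $\lesssim$ for inequality up to a constant depending only on $\alpha,A,\lambda,G$. We may assume $a\le1$ and $r\le N$. Throughout, $p$ is an even integer in $[2,N]$, and
\[\delta_p=\sqrt{(r+p)/N}\le\sqrt2,\qquad t_\ell=\ell/N .\]
Gr\"onwall's inequality gives $G+\lambda\|Z_t-Z_0\|\le G_0:=Ge^{\kappa\lambda}$. Hence $\|\nabla f(Z_t)\|\le G_0$ for all admissible $f$, and $\|\dot Z_t\|\le\kappa G_0$.

Let $\F_\ell=\sigma(U_1,\dots,U_\ell,U'_1,\dots,U'_{\ell+1})$, and let $\|\cdot\|_{q|\ell}$ be the conditional $L^q$ norm given $\F_{\ell-1}$. With $\bar L_\ell(z)=\E L_\ell(z+V)$, put
\[\varepsilon_\ell=L_\ell(\theta_{\ell-1}+U_\ell)-\bar L_\ell(\theta_{\ell-1}),\qquad
\eta_\ell=\bar L_\ell(\theta_\ell)-\bar L_\ell(\theta_{\ell-1}).\]
Define $\varepsilon'_\ell$ like $\varepsilon_\ell$, with $U'_\ell$ in place of $U_\ell$. Then
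\begin{equation}\label{eq:B}
R_\ell=B_\ell+\varepsilon_\ell,\qquad
B_\ell=\begin{cases}-\varepsilon'_\ell&\text{at opening steps,}\\ \eta_{\ell-1}-\varepsilon_{\ell-1}&\text{otherwise,}\end{cases}
\end{equation}
and $B_\ell$ is $\F_{\ell-1}$-measurable.

\medskip\noindent\emph{Step 1: Stopping.}
Lemma~\ref{l:step}, applied with $\xi(v)=-v$ and $\rho=-1$, gives
\begin{equation}\label{eq:smooth}
\|\nabla L_\ell(z+V)-\nabla L_\ell(z)\|_q\lesssim\sqrt{(r+q)/N},\qquad z\in\R^d,\ q\ge1.
\end{equation}
Let $J_\ell$ be the indicator of $\{\|\nabla L_\ell(\theta_{\ell-1})\|\le G_0+1\}$. On this event, \eqref{eq:smooth} and \eqref{eq:poinc} yield, for $1\le q\le4N$,
\begin{equation}\label{eq:eps}
\|\nabla L_\ell(\theta_{\ell-1}+U_\ell)\|_{q|\ell}\lesssim1,\qquad
\|\nabla\bar L_\ell(\theta_{\ell-1})\|\lesssim1,\qquad
\|\varepsilon_\ell\|_{q|\ell}\lesssim\sqrt{q/N}.
\end{equation}
The last bound holds for both $\varepsilon_\ell$ and $\varepsilon'_\ell$ if we condition on $(U_j,U'_j)_{j<\ell}$ instead. Lemma~\ref{l:sum}(a), with that filtration and $\beta_\ell=0$, gives a constant $c_0$ such that
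\begin{equation}\label{eq:Q}
\|Q\|_p\le c_0,\qquad Q:=\sum_{\ell\le N}J_\ell\bigl(\varepsilon_\ell^2+(\varepsilon'_\ell)^2\bigr).
\end{equation}
Set $S=(1+\sqrt{ec_0})^2$ and $I_0=1$. Let $I_\ell$ be the indicator of the event that $J_1=\dots=J_\ell=1$ and $\sum_{j\le\ell}B_j^2\le S$. The sequence $I_\ell$ is predictable and nonincreasing. Define
\[\Delta_\ell=\theta_\ell-\theta_{\ell-1},\quad b_\ell=\E(\Delta_\ell\mid\F_{\ell-1}),\quad
D_\ell=I_\ell(\Delta_\ell-b_\ell),\quad M_\ell=\sum_{j\le\ell}D_j .\]
By \eqref{eq:ibp},
\begin{equation}\label{eq:b}
b_{\ell,\nu}=-\alpha\,\E\bigl[T_\nu\,\partial_\nu L_\ell(z+V)\bigr]\big|_{z=\theta_{\ell-1}} .
\end{equation}
Since $\alpha\E T_\nu=\kappa/N+O(N^{-2})$, it follows from \eqref{eq:T} and \eqref{eq:smooth} that on $\{I_\ell=1\}$
\begin{equation}\label{eq:drift}
\Bigl\|b_\ell+\frac\kappa N\nabla L_\ell(\theta_{\ell-1})\Bigr\|\lesssim\frac1N\sqrt{\frac rN},\qquad\|b_\ell\|\lesssim\frac1N .
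\end{equation}

\medskip\noindent\emph{Step 2: Sums of increments.}
Let $h_\ell,z_\ell$ be predictable vectors with $\|h_\ell\|\le1$, and let $g\in\CC(1,r')$ for an arbitrary $r'\ge1$. Put $v_{\ell,q}=I_\ell B_\ell^2+q/N$. For $1\le q\le2N$ we claim that
\begin{equation}\label{eq:inc}
I_\ell\|h_\ell\cdot\Delta_\ell\|_{q|\ell}^2\lesssim\frac qN\,v_{\ell,q},\qquad
I_\ell\|\Gamma_g(z_\ell,\Delta_\ell)\|_{q|\ell}\lesssim\frac{r'+q}N\,v_{\ell,q}.
\end{equation}
Indeed, $I_\ell\|R_\ell\|_{2q|\ell}^2\lesssim v_{\ell,q}$ by \eqref{eq:eps}, and $\|h_\ell\cdot\xi(U_\ell)\|_{2q|\ell}^2\lesssim q/N$ by \eqref{eq:poinc}. H\"older's inequality gives the first bound. For the second, apply Lemma~\ref{l:step} conditionally, with $\rho(U_\ell)=\alpha R_\ell$ and exponent $\max(q,2)$. The gradient of $\rho$ is controlled by \eqref{eq:eps}.

Both bounds remain true for $D_\ell$ in place of $\Delta_\ell$. This follows from $I_\ell\|b_\ell\|\lesssim1/N$ and the identity
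\[\Gamma_g(z,\Delta-b)=\Gamma_g(z-b,\Delta)+\Gamma_g(z,-b)+\bigl(\nabla g(z-b)-\nabla g(z)\bigr)\cdot\Delta .\]
As $\sum_\ell I_\ell B_\ell^2\le S$, Lemma~\ref{l:sum} with $\beta_\ell=I_\ell B_\ell^2$ yields
\begin{equation}\label{eq:sums}
\Bigl\|\max_{m\le N}\Bigl|\sum_{\ell\le m}h_\ell\cdot D_\ell\Bigr|\Bigr\|_p\lesssim\sqrt{\frac pN},\qquad
\Bigl\|\sum_{\ell\le N}|\Gamma_g(z_\ell,D_\ell)|\Bigr\|_p\lesssim\frac{r'+p}N .
\end{equation}
Next, write $\eta_\ell=\nabla\bar L_\ell(\theta_{\ell-1})\cdot\Delta_\ell+\Gamma_{\bar L_\ell}(\theta_{\ell-1},\Delta_\ell)$, and note that $\bar L_\ell\in\CC(\lambda,r)$. By \eqref{eq:eps}, \eqref{eq:inc} and Lemma~\ref{l:sum}(a),
\[\Bigl\|\sum_\ell I_\ell\bigl(\nabla\bar L_\ell(\theta_{\ell-1})\cdot\Delta_\ell\bigr)^2\Bigr\|_p\lesssim\frac pN,\qquad
\Bigl\|\sum_\ell I_\ell|\Gamma_{\bar L_\ell}(\theta_{\ell-1},\Delta_\ell)|\Bigr\|_p\lesssim\delta_p^2 .\]
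Consequently,
\begin{equation}\label{eq:eta}
\Bigl\|\Bigl(\sum_{\ell\le N}I_\ell\eta_\ell^2\Bigr)^{1/2}\Bigr\|_p\lesssim\delta_p .
\end{equation}

\medskip\noindent\emph{Step 3: The martingale hardly changes gradients.}
We show that for $g\in\CC(1,r')$ and fixed $z\in\R^d$,
\begin{equation}\label{eq:key}
\Bigl\|\max_{\ell\le N}\|\nabla g(z+M_\ell)-\nabla g(z)\|\Bigr\|_p\lesssim\delta:=\sqrt{\frac{r'+p}N}.
\end{equation}
Mollification approximates $\nabla g$ uniformly, so we may assume that $g$ is smooth. Take $\Phi$ from Lemma~\ref{l:env} and set $\varphi=\sqrt{\delta^2+\Phi}$. Then $\varphi(z)=\delta$ and $\|\nabla\varphi\|\le\sqrt6/2$. Concavity of the square root gives
\[\varphi(y+D)\le\varphi(y)+\nabla\varphi(y)\cdot D+\frac{|\Gamma_\Phi(y,D)|}{2\delta}.\]
Sum this with $y=z+M_{\ell-1}$ and $D=D_\ell$. Since $\Phi/3\in\CC(1,r')$, the bounds \eqref{eq:sums} give $\|\max_\ell\varphi(z+M_\ell)\|_p\lesssim\delta$. This proves \eqref{eq:key}, because $\|\nabla g-\nabla g(z)\|\le\sqrt6\,\varphi$. The choice $g=\frac12\|\cdot\|^2$, $r'=d$ shows in particular that
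\begin{equation}\label{eq:M}
\Bigl\|\max_{\ell\le N}\|M_\ell\|\Bigr\|_p\lesssim\sqrt{(d+p)/N}.
\end{equation}

\medskip\noindent\emph{Step 4: Comparison with the flow plus the martingale.}
Let $W_\ell=Z_{t_\ell}+M_\ell$ and $\gamma_j=\|\nabla L_j(W_{j-1})-\nabla L_j(Z_{t_{j-1}})\|$. By \eqref{eq:key}, $\|\gamma_j\|_p\lesssim\delta_p$. On $\{I_\ell=1\}$ we have
\[\theta_\ell-W_\ell=\sum_{j\le\ell}\bigl(b_j-(Z_{t_j}-Z_{t_{j-1}})\bigr).\]
The increment $Z_{t_j}-Z_{t_{j-1}}$ differs from $-\frac\kappa N\nabla L_j(Z_{t_{j-1}})$ by $O(N^{-2})$. Together with \eqref{eq:drift} this gives
\[I_\ell\|\theta_\ell-W_\ell\|\lesssim\sqrt{\frac rN}+\frac1N\sum_{j\le N}\gamma_j+\frac1N\sum_{j<\ell}I_j\|\theta_j-W_j\| .\]
Apply the discrete Gr\"onwall inequality pathwise and then take $L^p$ norms to obtain
\begin{equation}\label{eq:zeta}
\|\zeta\|_p\lesssim\delta_p,\qquad\zeta:=\max_{\ell\le N}I_\ell\|\theta_\ell-W_\ell\| .
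\end{equation}
It follows that
\begin{equation}\label{eq:grad}
\|\sigma_\ell\|_p\lesssim\delta_p,\qquad
\sigma_\ell:=I_{\ell-1}\|\nabla L_\ell(\theta_{\ell-1})-\nabla L_\ell(Z_{t_{\ell-1}})\|\le\lambda\zeta+\gamma_\ell .
\end{equation}

\medskip\noindent\emph{Step 5: The stopping is rarely active.}
For admissible $f$, let $\Omega_f$ be the event on which
\[Q\le ec_0,\quad\sum_{j\le N}I_j\eta_j^2\le1,\quad\zeta\le1,\quad
\sigma_\ell\le1,\quad\|\nabla f(W_\ell)-\nabla f(Z_{t_\ell})\|\le1\]
for all $\ell=1,\dots,N$. Choose a constant $\epsilon\in(0,1)$ so small that the norms in \eqref{eq:eta}, \eqref{eq:zeta}, \eqref{eq:grad} and, for $f$, in \eqref{eq:key} are at most $1/e$ whenever $r,p\le\epsilon N$. Let $p$ be the largest even integer not exceeding $\epsilon N$. By \eqref{eq:Q} and Markov's inequality,
\begin{equation}\label{eq:bad}
\PP(\Omega_f^c)\le(2N+3)e^{-p}\le e^{-\epsilon N/2},
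\end{equation}
provided $N\ge cr$ with $c$ large enough.

On $\Omega_f$ we have $I_N=1$, by induction. Indeed, suppose $I_{\ell-1}=1$. Then $\sigma_\ell\le1$ implies $J_\ell=1$, and \eqref{eq:B} gives
\[\Bigl(\sum_{j\le\ell}B_j^2\Bigr)^{1/2}\le Q^{1/2}+\Bigl(\sum_{j<\ell}I_j\eta_j^2\Bigr)^{1/2}\le\sqrt S .\]
Hence $I_\ell=1$.

\medskip\noindent\emph{Step 6: Conclusion.}
Let $p$ be arbitrary again. Telescoping gives
\begin{align*}
f(W_m)-f(Z_{t_m})={}&\sum_{\ell\le m}\nabla f(W_{\ell-1})\cdot D_\ell+\sum_{\ell\le m}\Gamma_f(W_{\ell-1},D_\ell)\\
&+\sum_{\ell\le m}\int_{t_{\ell-1}}^{t_\ell}\bigl(\nabla f(Z_t+M_\ell)-\nabla f(Z_t)\bigr)\cdot\dot Z_t\,dt .
\end{align*}
On $\Omega_f$ we may insert the predictable indicator of $\{\|\nabla f(W_{\ell-1})\|\le G_0+1\}$ in the first sum. The maxima over $m$ of the three sums then have $L^p$ norms $\lesssim\delta_p$. For the first two this is \eqref{eq:sums}, and for the third it follows from \eqref{eq:key} and Minkowski's inequality. On $\Omega_f$ we also have $|f(\theta_m)-f(W_m)|\le(G_0+1+\lambda)\zeta$. Between grid points, $Z_t$ and $f(Z_t)$ change by $O(1/N)$. With \eqref{eq:zeta} and \eqref{eq:M} we arrive at
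\begin{equation}\label{eq:final}
\Bigl\|1_{\Omega_f}\sup_t|f(Z^N_t)-f(Z_t)|\Bigr\|_p\lesssim\delta_p,\qquad
\Bigl\|1_{\Omega_0}\sup_t\|Z^N_t-Z_t\|\Bigr\|_p\lesssim\sqrt{\frac{d+p}N},
\end{equation}
where $\Omega_0$ corresponds to $f=0$. Take for $p$ the smallest even integer with $p\ge x+1$. By Markov's inequality, each variable in \eqref{eq:final} exceeds $e$ times its bound with probability at most $e^{-x-1}$. For large $c$, the probability in \eqref{eq:bad} is also at most $e^{-x-1}$. This proves (i) and (ii).

Under the assumptions of (iii), we have $\|\Delta_\ell\|\le3\alpha Ga\sqrt d\,(2a\sqrt d+\|\Delta_{\ell-1}\|)$ with $\Delta_0=0$. For $N\ge cd$, induction gives $\|\Delta_\ell\|\le1$, so $\sup_t\|Z^N_t-Z_t\|\lesssim N$ surely. By \eqref{eq:bad} and \eqref{eq:final} with $p=2$, the left side of \eqref{eq:CK} is $\lesssim d/N+N^2e^{-\epsilon N/2}\lesssim d/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
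We keep the notation of the previous proof.

(i) By translation, assume $\theta_0=0$. Write $(u,y)\in\R\times\R^{r-1}$ for the first $r$ coordinates. Let $f=Gu$, and let $L$ be $\lambda/2$ times the squared distance from $(u,y)$ to the convex cone $\{\|y\|\le u\}$. This loss is convex, has a $\lambda$-Lipschitz gradient and depends on only $r$ coordinates. As $\nabla L(0)=0$, it is admissible and $Z\equiv0$. Computing the projection onto the cone gives
\[-\partial_uL=\lambda\max\bigl\{0,-u,\tfrac12(\|y\|-u)\bigr\}\ge\tfrac\lambda2(\|y\|-u).\]
Let $\tilde V=(V_2,\dots,V_r)$. By symmetry and the Cauchy--Schwarz inequality,
\[\E\|y+\tilde V\|\ge\E\|\tilde V\|\ge\mu:=\tfrac a2\sqrt{r-1}.\]
The variable $T_1$ is independent of $\tilde V$, and $\E T_1V_1=0$. Writing $u_\ell$ for the first coordinate of $\theta_\ell$, we see from \eqref{eq:b} that $b_{\ell,1}\ge\kappa\lambda\mu/(4N)$ whenever $u_{\ell-1}\le\mu/2$. On the event $\{I_N=1,\ |M_{N,1}|\le\kappa\lambda\mu/8\}$ we therefore have $\max_\ell u_\ell>\mu/2$ or $u_N\ge\kappa\lambda\mu/8$. By \eqref{eq:sums}, $\E M_{N,1}^2\lesssim1/N$. Chebyshev's inequality and \eqref{eq:bad} show that the event has probability $1-O(1/r)$, which proves (i).

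(ii) Here $N,d\to\infty$ and $\PP(I_N=1)\to1$, so factors $I_\ell$ may be inserted freely. By \eqref{eq:zeta} and \eqref{eq:M}, we may replace $Z^N_1-Z_1$ by $M_N$. We have
\[\|M_N\|^2=\sum_\ell\|D_\ell\|^2+2\sum_\ell M_{\ell-1}\cdot D_\ell .\]
By \eqref{eq:inc} for $D_\ell$, the last sum has second moment $\lesssim N^{-1}\E\max_\ell\|M_\ell\|^2\lesssim d/N^2$. It is thus negligible compared with $d/N$.

Write $x_\ell\approx y_\ell$ if $\sum_\ell(x_\ell-y_\ell)^2\to0$ in probability. Then
\[\sqrt{N/d}\,\|D_\ell\|\approx\alpha\sqrt{N/d}\,\|\xi(U_\ell)\|\,|R_\ell|\approx\frac{2\alpha A}{\sqrt3}|R_\ell| .\]
The first relation follows from \eqref{eq:drift}. For the second, $\sqrt{N/d}\,\|\xi(V)\|\to2A/\sqrt3$ in $L^4$ by the law of large numbers for bounded variables. Combine this with $\sum_\ell I_\ell\|R_\ell\|_{4|\ell}^2\lesssim1$ and the conditional Cauchy--Schwarz inequality.

Put $g_\ell=\nabla L_\ell(Z_{t_{\ell-1}})$. By \eqref{eq:poinc}, \eqref{eq:smooth} and \eqref{eq:grad},
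\[\E\, I_{\ell-1}(\varepsilon_\ell-g_\ell\cdot U_\ell)^2+\E\, I_{\ell-1}(\varepsilon'_\ell-g_\ell\cdot U'_\ell)^2\lesssim r/N^2 .\]
Except at opening steps, $\|g_\ell-g_{\ell-1}\|\lesssim1/N$. Hence \eqref{eq:B} and \eqref{eq:eta} give $R_\ell\approx\tilde R_\ell:=g_\ell\cdot(U_\ell-U_{\ell-1})$, with $U'_\ell$ in place of $U_{\ell-1}$ at opening steps. The $\tilde R_\ell$ are $1$-dependent, with $\E\tilde R_\ell^2=\frac23a^2\|g_\ell\|^2$ and $\E\tilde R_\ell^4\lesssim N^{-2}$. So $\sum_\ell\tilde R_\ell^2$ has bounded mean and variance $O(1/N)$. Up to terms tending to zero in probability, $\frac Nd\sum_\ell\|D_\ell\|^2$ therefore equals
\[\frac{4\alpha^2A^2}3\cdot\frac{2A^2}{3N}\sum_\ell\|g_\ell\|^2=\frac{2\kappa^2}N\sum_\ell\|g_\ell\|^2=2\int_0^1\|\dot Z_t\|^2dt+O(1/N).\qedhere\]
\end{proof}

It remains to prove the three lemmas. The Hessian of $\|\nabla g-\nabla g(z)\|^2$ involves third derivatives of $g$, which we do not control. The first lemma supplies a comparable function that stays within our class. It is built from the Moreau envelope \cite{Mor}, whose use as a measure of stationarity is familiar from \cite{DD}.

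\begin{lemma}\label{l:env}
Let $g\in\CC(1,r)$ be smooth and $z\in\R^d$. There is a smooth $\Phi\in\CC(3,r)$ with
\[\tfrac16\|\nabla g-\nabla g(z)\|^2\le\Phi\le\tfrac12\|\nabla g-\nabla g(z)\|^2,\qquad\|\nabla\Phi\|^2\le6\Phi .\]
\end{lemma}

\begin{proof}
Subtracting a linear function, we may assume $\nabla g(z)=0$. Put
\[\tilde g(y)=\min_h\{g(y+h)+\|h\|^2\},\qquad\Phi=g-\tilde g .\]
The quantity $g(y)-g(y+h)-\|h\|^2$ lies between $-\nabla g(y)\cdot h-\frac32\|h\|^2$ and $-\nabla g(y)\cdot h-\frac12\|h\|^2$. Maximizing over $h$ gives the two-sided bound.

The minimization is strongly convex, and its solution is determined by $\nabla g(y+h)+2h=0$. By the implicit function theorem $\tilde g$ is smooth. With $H=\nabla^2g(y+h)$, its Hessian is
\[H(\mathrm{Id}+H/2)^{-1}=H-\tfrac12H^2(\mathrm{Id}+H/2)^{-1}.\]
The eigenvalues of $H$ lie in $[-1,1]$. So this matrix has operator norm at most $2$ and Frobenius norm at most $2\sqrt r$. The subtracted matrix is positive semidefinite with trace at most $\operatorname{tr}H^2\le r$, whence $\sum_\nu|\partial_{\nu\nu}\tilde g|\le2r$. Thus $\Phi\in\CC(3,r)$. Finally, $0\le\Phi(y-\frac13\nabla\Phi(y))\le\Phi(y)-\frac16\|\nabla\Phi(y)\|^2$.
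\end{proof}

The second lemma says that, in Taylor's formula, the vector $\xi(V)$ behaves as if its length were $a\sqrt r$ rather than $a\sqrt d$. This remains true after multiplication by a reward that depends on $V$.

\begin{lemma}\label{l:step}
Let $a\le1$, $q\ge2$, $g\in\CC(1,r)$ and $z\in\R^d$. Let $\xi(v)$ be $e^{-v}-e^v$ or $-v$, let $\rho:\R^d\to\R$ be continuously differentiable, and put
\[\Delta=\rho(V)\xi(V),\qquad
\omega=a^2(r+q)\bigl(\|\rho(V)\|_{2q}+a\sqrt q\,\|\nabla\rho(V)\|_{2q}\bigr)^2 .\]
Then, with an absolute constant $C$,
\[\|\nabla g(z+\Delta)-\nabla g(z)\|_{2q}^2+\|\Gamma_g(z,\Delta)\|_q\le C\omega .\]
\end{lemma}

\begin{proof}
Since $\Delta$ is bounded, mollification allows us to assume that $g$ is smooth. Subtracting an affine function, we may also assume $g(z)=0$ and $\nabla g(z)=0$. Put $X_s=z+s\Delta$, and write $\rho$ for $\rho(V)$. For $\Psi\in C^2$ with $\Psi(z)=0$ we have
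\[\Psi(X_s)=\sum_\nu\xi(V_\nu)F_\nu(V),\qquad F_\nu(v)=\int_0^{s\rho(v)}\partial_\nu\Psi\bigl(z+t\xi(v)\bigr)dt,\]
and
\[\partial_\nu F_\nu(V)=s\,\partial_\nu\rho\,\partial_\nu\Psi(X_s)+\xi'(V_\nu)\rho^2\int_0^su\,\partial_{\nu\nu}\Psi(X_u)\,du .\]
Therefore \eqref{eq:ibp} and \eqref{eq:T} give
\begin{equation}\label{eq:ito}
\E\Psi(X_s)\le2a^2s\,\E\bigl[\|\nabla\rho\|\,\|\nabla\Psi(X_s)\|\bigr]
+4a^2\int_0^su\,\E\Bigl[\rho^2\sum_\nu|\partial_{\nu\nu}\Psi(X_u)|\Bigr]du .
\end{equation}
Below we use that $a^2q\|\nabla\rho\|_{2q}\le\sqrt\omega$ and $a^2(r+q)\|\rho\|_{2q}^2\le\omega$.

First take $\Psi=\Phi^q$, with $\Phi$ from Lemma~\ref{l:env}. Then
\[\|\nabla\Psi\|\le\sqrt6\,q\,\Phi^{q-1/2},\qquad\sum_\nu|\partial_{\nu\nu}\Psi|\le6q(r+q)\Phi^{q-1}.\]
The number $m_1=\sup_{0<s\le1}s^{-2}\|\Phi(X_s)\|_q$ is finite because $\Phi(X_s)\le s^2\|\Delta\|^2/2$. Apply H\"older's inequality in \eqref{eq:ito}, use $\int_0^su^{2q-1}du=s^{2q}/(2q)$, and divide by $s^{2q}$. This yields
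\[m_1^q\le5\sqrt\omega\,m_1^{q-1/2}+12\,\omega\, m_1^{q-1}.\]
Hence $m_1\le49\omega$. Since $\|\nabla g(X_s)\|_{2q}^2\le6m_1s^2$, the gradient bound follows.

Now take $\Psi=|g|^q$, for which
\[\|\nabla\Psi\|=q|g|^{q-1}\|\nabla g\|,\qquad\sum_\nu|\partial_{\nu\nu}\Psi|\le qr|g|^{q-1}+q^2|g|^{q-2}\|\nabla g\|^2 .\]
The number $m_2=\sup_{0<s\le1}s^{-2}\|g(X_s)\|_q$ is again finite. The same computation, together with the bound on $\|\nabla g(X_s)\|_{2q}$, gives
\[m_2^q\le\bigl(5\sqrt{\omega m_1}+2\omega\bigr)m_2^{q-1}+12\,\omega\, m_1m_2^{q-2}.\]
So $m_2^2\le37\omega m_2+588\omega^2$, and therefore $\|\Gamma_g(z,\Delta)\|_q\le m_2\le49\omega$.
\end{proof}

The last lemma is a Bernstein-type inequality that uses only the first $p$ conditional moments. Its proof adapts the product method of Lata\l a \cite{Lat}.

\begin{lemma}\label{l:sum}
Let $p\in[2,N]$ be an even integer. Let $\chi_1,\dots,\chi_N$ be adapted to a filtration $(\F_\ell)$, and let $\beta_\ell\ge0$ be predictable with $\sum_\ell\beta_\ell\le S$ for a constant $S$.
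\begin{enumerate}
\item[(a)] If $\|\chi_\ell\|_{q|\ell}\le\beta_\ell+q/N$ for $q=1,\dots,p$, then $\bigl\|\sum_\ell|\chi_\ell|\bigr\|_p\le4e^{S+2}$.
\item[(b)] If $\E(\chi_\ell\mid\F_{\ell-1})=0$ and $\|\chi_\ell\|_{q|\ell}^2\le\frac qp(\beta_\ell+q/N)$ for $q=2,\dots,p$, then
\[\Bigl\|\max_m\Bigl|\sum_{\ell\le m}\chi_\ell\Bigr|\Bigr\|_p\le8e^{S+2}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $X_\ell=\chi_\ell/(4e)$ and $\pi_\ell=e^{p(\beta_\ell+1/N)}$. Then $\pi_\ell\ge e^{p\beta_\ell}+p/N$ and $\prod_\ell\pi_\ell\le e^{p(S+1)}$. We write $\E'$ for expectation given $\F_{\ell-1}$ and use $\binom pq\le(ep/q)^q$.

(a) We have $\E'|X_\ell|^q\le\beta_\ell^q+(q/(2eN))^q$, and thus
\[\E'(1+|X_\ell|)^p\le(1+\beta_\ell)^p+\sum_{q\ge1}\Bigl(\frac p{2N}\Bigr)^q\le\pi_\ell .\]
So $\prod_{\ell\le m}(1+|X_\ell|)^p/\pi_\ell$ is a supermartingale. It follows that $\E(\sum_\ell|X_\ell|)^p\le e^{p(S+1)}$.

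(b) For $y\ge0$ and integers $q\ge2$ we have $(y/q)^{q/2}\le\max(y,y^q/q!)\le e^y-1$. Hence
\[\binom pq\E'|X_\ell|^q\le2^{-q}\Bigl(\Bigl(\frac{p\beta_\ell}q\Bigr)^{q/2}+\Bigl(\frac pN\Bigr)^{q/2}\Bigr)\le2^{-q}(\pi_\ell-1).\]
Expand $(s+X_\ell)^p$ for $s\in\R$. The linear term has conditional mean zero, and $|s|^{p-q}\le1+s^p$. Therefore $\E'[1+(s+X_\ell)^p]\le\pi_\ell(1+s^p)$. So $\bigl(1+(\sum_{\ell\le m}X_\ell)^p\bigr)/\prod_{\ell\le m}\pi_\ell$ is a supermartingale, and $\|\sum_\ell X_\ell\|_p\le e^{S+1}$. Doob's maximal inequality completes the proof.
\end{proof}

\end{document}
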